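# Event-Triggered Robust Cooperative Output Regulation with an Unknown Exosystem and Asymptotically Fewest Controller Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how often a zero-order-hold input must be updated to solve the robust cooperative output regulation problem to a small tolerance. The agents are uncertain single-input single-output minimum-phase systems in normal form with constant input gains. They may be linear, or smooth and globally Lipschitz with contracting zero dynamics and a smooth steady state. The exosystem is neutrally stable and unknown, the directed graph has a spanning tree rooted at it, and the agents have noise-free output measurements and a common clock. We construct a fully distributed strategy in which the only design parameter of an agent is its tolerance $\varepsilon$. The strategy keeps all signals bounded, eventually meets the tolerance, has a positive minimum inter-event time, and sends finitely many messages. For an agent of relative degree $r$ with a nonconstant steady-state input, it makes $(\Gamma+o(1))\varepsilon^{-1/(r+1)}$ updates per unit time as $\varepsilon\to0$, with an explicit $\Gamma>0$. No piecewise constant input has a smaller leading term, even if it is computed with full knowledge of the system.

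*Keywords:* adaptive control, event-triggered control, monosplines, multi-agent systems, output regulation

## 1. Introduction

Event-triggered control (ETC) aims to reach a given performance with few control actions. It was developed for single systems [1, 2] and then for multi-agent systems (MASs) [3]. Most results prove stability and exclude the Zeno behavior, and assess the number of actions by simulation.

For the cooperative output regulation problem (CORP), Liu and Huang [4] treated uncertain minimum-phase linear agents on directed graphs, with a known exosystem matrix and known parameter bounds. Their guaranteed inter-event time is proportional to the tolerance $\varepsilon$. Convergence of the error to zero was obtained in [5] for MASs and in [6] for a single plant. Intermittent communication was achieved in [7], where some agents know the exosystem matrix. Recent prescribed-performance designs cover event-triggered actuation of unknown first-order systems [8] and event-based broadcasting among single integrators [9].

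The closest work is that of Qian and Liu [10], who allow an unknown exosystem and unknown parameter bounds. Their Theorem 1 concerns linear agents of relative degree one with positive input gains, an undirected follower graph, and an exosystem whose minimal polynomial has known degree. It requires continuous information from neighbors, and its accuracy depends on the graph. To our knowledge, none of these works determines how many updates are necessary.

This paper finds the leading term of that number and attains it without a model. The contributions are as follows. First, Theorem 1 solves the problem of [10] on directed graphs, with finitely many messages and with tolerances chosen locally. The exosystem order, the relative degrees and the signs of the input gains are unknown, and a class of globally Lipschitz nonlinear agents is allowed. Second, for small tolerances the update rate is $O(\varepsilon^{-1/(r+1)})$. For the agents of [10] this is $O(\varepsilon^{-1/2})$, whereas the guarantee in [4] is $O(\varepsilon^{-1})$. Third, Theorem 2 shows that both the exponent and the constant are optimal whenever the steady-state input is nonconstant. The long-run minimum inter-event time is optimal in the same sense. These gains have a cost. Each agent must measure its own output, whereas the law of [10] can run on relative outputs, and the finite message count relies on noise-free data.

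Several ingredients are classical. The optimal error profile is a monospline of least deviation, studied by Johnson [11] and by Schoenberg and Ziegler [12], and the zero counting in Theorem 2 comes from that theory. The update density is the analogue of the optimal knot density in spline approximation [13, 14]. Switching after a failed performance test, probing for the input gain, and incremental input corrections appear in [15], [16] and [17], respectively. The reference is identified by Prony's method, restarted at events in the spirit of [18]. What is new is the lower bound for controlled systems, together with a causal, model-free feedback that attains it.

*Notation:* $\mathcal P_n$ is the space of real polynomials of degree at most $n$. For a function $E$ on $[0,1]$, let $\|E\|_r=\max_{0\le j\le r}\operatorname{ess\,sup}|E^{(j)}|$. The mean of an almost periodic function $\phi$ is $\langle\phi\rangle=\lim_{t\to\infty}t^{-1}\int_0^t\phi$. We write $x^+=\max\{x,0\}$, and $\{x\}$ for the fractional part of $x$.

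## 2. Problem Formulation and Preliminaries

### 2.1. Problem Formulation

The agents $i=1,\dots,N$ are described by
$$
\dot z_i=f_{0i}(z_i,y_i,v,w),\qquad y_i^{(r_i)}=f_{1i}(z_i,\xi_i,v,w)+b_i(w)u_i, \tag{1}
$$
where $u_i,y_i\in\mathbb R$, $r_i\ge1$ and $\xi_i=\mathrm{col}(y_i,\dots,y_i^{(r_i-1)})$. The signal $v\in\mathbb R^{n_v}$ and the reference $y_0$ come from the exosystem
$$
\dot v=S(\sigma)v,\qquad y_0=F(w)v. \tag{2}
$$
The constant parameters $w$ and $\sigma$ are suppressed from now on. None of the functions, matrices or dimensions in (1) and (2) is known to the agents. The tracking errors are $e_i=y_i-y_0$.

Let $\bar{\mathcal G}$ be a directed graph on $\{0,1,\dots,N\}$, where node $0$ is the exosystem. Agent $i$ measures $y_i$. If $(0,i)$ is an edge, it also measures $y_0$ and is called *informed*. A broadcast by an agent reaches each of its out-neighbors after a finite but otherwise arbitrary delay. The agents share the time variable $t$.

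An input is *piecewise constant* if it is held between update instants that have no finite accumulation point. Let $n_i(t)$ be the number of update instants $t_k^i$ of agent $i$ in $[0,t]$. The lower and upper average update rates and the peak update rate are
$$
\underline\rho_i=\liminf_{t\to\infty}\frac{n_i(t)}t,\qquad
\bar\rho_i=\limsup_{t\to\infty}\frac{n_i(t)}t,\qquad
\hat\rho_i=\limsup_{k\to\infty}\frac1{t_{k+1}^i-t_k^i}, \tag{3}
$$
with $\hat\rho_i=0$ if there are finitely many updates.

**Definition 1 (Robust CORP).** Given tolerances $\varepsilon_i>0$, find a distributed strategy with piecewise constant inputs such that, for all parameters and all initial states of (1) and (2):

1. the closed-loop solution exists and is bounded on $[0,\infty)$;
2. $\limsup_{t\to\infty}|e_i(t)|\le\varepsilon_i$ for every $i$;
3. $\inf_k(t_{k+1}^i-t_k^i)>0$ for every $i$.

As in [10], the lower bound in property 3 may depend on the solution.

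**Assumption 1.** $S$ is diagonalizable over $\mathbb C$, and its spectrum lies on the imaginary axis.

**Assumption 2.** For every $i$, $b_i\ne0$ and the following hold.

- (a) $f_{0i}$ and $f_{1i}$ are $C^2$, and globally Lipschitz in $(z_i,\xi_i)$ uniformly for $v$ in compact sets.
- (b) There is $X_i>0$ such that $X_i\,\partial_zf_{0i}+(\partial_zf_{0i})^{\mathrm T}X_i\le-I$ everywhere.
- (c) There is a $C^2$ map $\mathbf z_i$ such that $\partial_v\mathbf z_i(v)\,Sv=f_{0i}(\mathbf z_i(v),Fv,v)$.

**Assumption 3.** Every agent can be reached from node $0$ along a directed path of $\bar{\mathcal G}$.

**Remark 1.** For linear agents with $b_i\neq0$, Assumption 2 is the minimum-phase property: (b) is a Lyapunov inequality, and (c) is then a solvable Sylvester equation. Hence every system satisfying Assumptions 1–3 of [10] is covered.

### 2.2. Preliminaries

The index $i$ is dropped when a single agent is considered. The letter $C$, and the constants implied by $O(\cdot)$, depend only on that agent, the exosystem, $v(0)$, and a bound on the agent's initial state.

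Let $\xi_0=\mathrm{col}(y_0,\dots,y_0^{(r-1)})$. The steady-state input and its scaled slope are
$$
u^*=b^{-1}\big(y_0^{(r)}-f_1(\mathbf z(v),\xi_0,v)\big),\qquad g=b\,\dot u^*. \tag{4}
$$
Since $g$ is a $C^1$ function of $v$, it is bounded, Lipschitz and almost periodic in $t$.

Put $\bar z=z-\mathbf z(v)$ and $Z=(\bar z^{\mathrm T}X\bar z)^{1/2}$. By Assumption 2 and the integral mean value theorem, every solution satisfies, almost everywhere,
$$
e^{(r)}=\Delta+b(u-u^*),\qquad \Delta=\sum_{j=0}^{r-1}a_j(t)e^{(j)}+d(t), \tag{5}
$$
$$
\dot Z\le-\lambda Z+C|e|. \tag{6}
$$
Here $\lambda>0$, the functions $a_j$ and $d$ are continuous, $|a_j|\le C$, and $|d|\le CZ$. These particular constants do not depend on the agent's initial state.

Let $B_{r+1}$ be the Bernoulli polynomial of degree $r+1$. It is monic and satisfies $B_{r+1}(s+1)-B_{r+1}(s)=(r+1)s^r$. Subtract a constant from it to obtain a polynomial $\mathcal B$ with $\max_{[0,1]}\mathcal B=-\min_{[0,1]}\mathcal B$. The difference identity shows that $s\mapsto\mathcal B(\{s\})$ is $C^{r-1}$. Define
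$$
c_r=\frac{\max_{[0,1]}|\mathcal B|}{(r+1)!},\qquad \phi(t)=\big(c_r|g(t)|\big)^{1/(r+1)}. \tag{7}
$$
For example, $c_1=1/16$, $c_2=\sqrt3/216$ and $c_3=1/768$. The function $\phi$ is almost periodic, and $\langle\phi\rangle>0$ unless $u^*$ is constant.

For a linear functional $\Lambda$ on $\mathcal P_{r+1}$, set
$$
(\mathcal TP)(s)=P(s+1)+\Lambda(P)s^r. \tag{8}
$$
The polynomials $(s+j)^r$, $j=0,\dots,r$, form a basis of $\mathcal P_r$. Thus the shift operator and the vector $s^r$ are a controllable pair on $\mathcal P_r$. By pole placement, we choose $\Lambda$ on $\mathcal P_r$ so that $\mathcal T$ is nilpotent there. We extend it by $\Lambda(\mathcal B)=-(r+1)$. With the norm $|Q|_*=\sum_{j\ge0}4^j\|\mathcal T^jQ\|_r$ on $\mathcal P_r$,
$$
\mathcal T\mathcal B=\mathcal B,\qquad |\mathcal TQ|_*\le\tfrac14|Q|_*\quad(Q\in\mathcal P_r). \tag{9}
$$
By Lagrange interpolation, there are weights $\lambda_{r,j}$, depending only on $r$ and $j$, such that
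$$
\Lambda(P)=\sum_{j=0}^{r+1}\lambda_{r,j}\,P\Big(\frac j{r+1}\Big). \tag{10}
$$
This formula also defines $\Lambda$ on arbitrary functions on $[0,1]$.

## 3. Main Results

The strategy consists of a broadcasting rule and a local control law.

**Broadcasting rule.** Each informed agent works in rounds $\nu=1,2,\dots$, starting at $s_1=0$. In round $\nu$ it sets $n=2^\nu$ and samples $y_0$ at the times $s_\nu+j/n$, $0\le j<2n$. It seeks a real function $Y_\nu$ that matches these samples and is a sum of at most $n$ terms $c\,\mathrm e^{\mathrm i\omega t}$ with $\omega\in(-\pi n,\pi n)$. Prony's method computes this function if it exists; otherwise $Y_\nu=0$. The pair $(\nu,Y_\nu)$ becomes available at time $s_\nu+2$, and the next round starts at
$$
s_{\nu+1}=\inf\{t\ge s_\nu+2:\ |y_0(t)-Y_\nu(t)|\ge\mathrm e^{-t}\}. \tag{11}
$$
Every agent stores a reference model $\hat y$, initially zero. When it computes or receives a pair whose index exceeds all those it has seen, it *adopts* the pair: it sets $\hat y=Y_\nu$ and broadcasts the index, frequencies and coefficients once. Write $\hat e=y-\hat y$.

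**Local control law.** Each agent divides time into *phases*, each with a *level* $\delta$. A phase of level $\min\{\varepsilon,1/2\}$ starts at $t=0$ and at every adoption. Let
$$
R(t)=1+\sup_{[0,t)}(|y|+|u|),\qquad R(0)=1.
$$
A phase starting at time $T$ uses the constant $R=R(T)$ and proceeds as follows.

*Probing.* Apply $u=R/\delta$ on $[T,T+\delta)$, and compute
$$
d_j=\Big(\frac j\delta\Big)^j\sum_{l=0}^j(-1)^{j-l}\binom jl\,y\Big(T+\frac{l\delta}j\Big),\qquad1\le j\le1/\delta. \tag{12}
$$
Let $\hat r$ be the least $j$ with $|d_j|\ge R/\sqrt\delta$, and let $\hat b=\delta d_{\hat r}/R$. If there is no such $j$, take $\hat r=\hat b=1$. Then set
$$
h=\delta^{1/(\hat r+1)},\quad \alpha=\frac1{4(\hat r+1)},\quad \bar\tau=h^{1-\alpha},\quad \eta=h^{1/2},\quad \theta=1-h^{1/5}. \tag{13}
$$

*Regulation.* Number the remaining updates of the phase from zero, with $t_0=T+\delta$, $\tau_0=h$ and $u_0=0$. Hold $u=u_k$ on $[t_k,t_{k+1})$, where $t_{k+1}=t_k+\tau_k$. With $I_k=[t_k,t_{k+1}]$ and $A_k=\sup_{I_k}|\hat e|$, update
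$$
u_{k+1}=u_k+\frac{\hat r!}{\hat b\,\tau_k^{\hat r}}\sum_{j=0}^{\hat r+1}\lambda_{\hat r,j}\,\hat e\Big(t_k+\frac{j\tau_k}{\hat r+1}\Big), \tag{14}
$$
$$
\tau_{k+1}=\begin{cases}\max\{\mathrm e^{-\eta}\tau_k,\ h^2\},&A_k\ge\theta\delta,\\ \min\{\mathrm e^{\eta}\tau_k,\ \bar\tau\},&A_k<\theta\delta.\end{cases} \tag{15}
$$

*Restart.* Unless an adoption occurs earlier or simultaneously, a new phase of level $\delta/2$ starts at
$$
\inf\{t\ge T+1+\ln^2(R/\delta):\ |\hat e(t)|\ge\varepsilon\}. \tag{16}
$$

**Remark 2.** The law (14) steers the error on each hold interval toward a multiple of $\mathcal B$. The self-triggering rule (15) then adjusts the interval until this profile almost fills the tolerance band. The event (16) detects a level that is too coarse for the unknown plant.

Three lemmas precede the main theorem.

**Lemma 1.** *Let Assumptions 1 and 3 hold. Let $\nu^*$ be the least positive integer such that $2^{\nu^*}\ge n_v$ and $2^{\nu^*}\pi$ exceeds the spectral radius of $S$. Each agent makes at least one and at most $\nu^*$ adoptions, and after the last one $\hat y=y_0$.*

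**Proof.** Suppose two candidates match the samples of a round. Their difference has at most $2n$ frequencies, for which the numbers $\mathrm e^{\mathrm i\omega/n}$ are distinct. It vanishes at $2n$ consecutive sampling points, so it is zero by the Vandermonde determinant. Hence $Y_\nu$ is unique, and all informed agents compute the same pairs.

If round $\nu^*$ is reached, then $y_0$ is a candidate, so $Y_{\nu^*}=y_0$ and no further round starts. There is therefore a last round $\nu\le\nu^*$. By (11), the almost periodic function $y_0-Y_\nu$ tends to zero, so it vanishes identically. This pair has the largest index, and by induction along paths from node $0$ every agent adopts it. ∎

**Lemma 2.** *Under Assumptions 1 and 2, the following hold for every piecewise constant input.*

- *(a) $\|z(t)\|+\|\xi(t)\|\le CR(t)$ for all $t\ge0$.*
- *(b) If $e$ is bounded and the inter-event times are at least some $\tau'>0$, then $z$, $\xi$ and $u$ are bounded.*

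**Proof.** Take an interval $J=[t',t'+\ell]$ with $\ell\le1$, a constant $\bar u$, and $E(s)=e(t'+\ell s)$. Write $E=P+D$, where $P\in\mathcal P_r$, $P^{(r)}=\ell^rb\bar u$, and $D^{(j)}(0)=0$ for $j<r$. By (5),
$$
\|D\|_r\le C\big(\ell\|E\|_r+1+\operatorname{ess\,sup}_J(Z+|u-\bar u|)\big).
$$
Equivalence of norms on $\mathcal P_r$ gives $\|P\|_r\le C(\sup_J|e|+\|D\|_r)$. Hence there is $\ell_0>0$ such that, for $\ell\le\ell_0$,
$$
\|E\|_r\le C\big(1+\operatorname{ess\,sup}_J(|e|+Z+|u-\bar u|)\big). \tag{17}
$$

For (a), inequality (6) gives $Z\le CR(t)$ on $[0,t]$. If $t\ge\ell_0$, apply (17) with $J=[t-\ell_0,t]$ and $\bar u=0$. If $t<\ell_0$, apply Gronwall's inequality to (1).

For (b), $Z$ is bounded by (6). Apply (17) to all intervals of length $\min\{\ell_0,\tau'\}$ inside a hold interval, with $\bar u$ the held value. This bounds $e,\dots,e^{(r)}$ uniformly, and (5) then bounds $u$. ∎

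**Lemma 3.** *Under Assumptions 1 and 2, there is $\delta^*\in(0,1/2]$, depending on the same data as $C$, with the following property. Let a phase of level $\delta\le\delta^*$ start at any time $T$ and be continued forever. Then $\hat r=r$. If moreover $|\hat y-y_0|\le\delta h^{1/4}$ on $[T,\infty)$, then $|e(t)|<\delta$ and $|\hat e(t)|<\delta$ for $t\ge T+1+\ln^2(R/\delta)$, and for all large $k$,*
$$
h/\tau_k\le\phi(t)+Ch^\alpha,\qquad t\in I_k. \tag{18}
$$

**Proof.** The proof has five steps. Throughout, $\delta$ is taken sufficiently small, independently of $T$ and $R$.

*Step 1: the probe.* The state at time $T$ is $O(R)$ by Lemma 2(a), and the probing input has integral $R$. By Gronwall's inequality, the state is $O(R)$ on $[T,t_0]$. On this interval,
$$
y^{(j)}=O(R)\quad(j<r),\qquad y^{(r)}=bR/\delta+O(R).
$$
For $j\le r$, the mean value theorem for finite differences shows that $d_j$ is a value of $y^{(j)}$ on the interval. Therefore $\hat r=r$ and $b/\hat b=1+O(\delta)$. For later use, (13) and (15) give
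$$
\tau_k\le\bar\tau\le h^{7/8}\le\eta,\qquad \bar\tau^{r+1}=\delta h^{-1/4},\qquad \eta\bar\tau^{r+1}=\delta h^{1/4},\qquad \frac{\tau_{k+1}}{\tau_k}=1+O(\eta). \tag{19}
$$

*Step 2: one hold interval.* Let $E_k(s)=e(t_k+\tau_ks)$, $\hat E_k(s)=\hat e(t_k+\tau_ks)$ and $Z_k=Z(t_k)$. Define $P_k\in\mathcal P_{r+1}$ by $P_k^{(j)}(0)=E_k^{(j)}(0)$ for $j<r$ and
$$
P_k^{(r)}(s)=\tau_k^r\big[b(u_k-u^*(t_k))-g(t_k)\tau_ks\big].
$$
Then
$$
P_k=m_k\mathcal B+Q_k,\qquad m_k=-\frac{g(t_k)\tau_k^{r+1}}{(r+1)!},\qquad Q_k\in\mathcal P_r.
$$
Put $D_k=E_k-P_k$, $q_k=|Q_k|_*$ and $M_k=q_k+Z_k+\bar\tau^{r+1}$.

Since $g$ is Lipschitz, $D_k^{(r)}=\tau_k^r\Delta+O(\tau_k^{r+2})$. By (5) and (6),
$$
\tau_k^r\sup_{I_k}|\Delta|\le C\tau_k(\|E_k\|_r+Z_k).
$$
Also $\|D_k\|_r=\sup|D_k^{(r)}|$ and $\|P_k\|_r\le C(q_k+\bar\tau^{r+1})$. Absorbing the term $C\tau_k\|E_k\|_r$, we obtain
$$
\|E_k\|_r\le C(q_k+\bar\tau Z_k+\bar\tau^{r+1}),\qquad \|D_k\|_r+\tau_k^r\sup_{I_k}|\Delta|\le C\bar\tau M_k. \tag{20}
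$$

At $t_{k+1}$, the functions $e,\dots,e^{(r-1)}$ and $\Delta$ are continuous, while $e^{(r)}$ jumps by $b(u_{k+1}-u_k)$. By (14), for $0\le j\le r$,
$$
E_{k+1}^{(j)}(0)=\Big(\frac{\tau_{k+1}}{\tau_k}\Big)^j\Big[E_k^{(j)}(1)+\mathbf 1_{\{j=r\}}\frac b{\hat b}\,r!\,\Lambda(\hat E_k)\Big].
$$
The left side equals $P_{k+1}^{(j)}(0)+\mathbf 1_{\{j=r\}}\tau_{k+1}^r\Delta(t_{k+1})$. By (10), (19) and (20), $\Lambda(\hat E_k)=\Lambda(P_k)+O(\eta M_k)$. Using Step 1, we conclude that
$$
P_{k+1}^{(j)}(0)=(\mathcal TP_k)^{(j)}(0)+O(\eta M_k),\qquad0\le j\le r.
$$
Now $\mathcal TP_k=m_k\mathcal B+\mathcal TQ_k$ and $m_{k+1}-m_k=O(\eta\bar\tau^{r+1})$. Hence $|Q_{k+1}-\mathcal TQ_k|_*\le C\eta M_k$, and (9) yields
$$
q_{k+1}\le\tfrac12q_k+C\eta(Z_k+\bar\tau^{r+1}). \tag{21}
$$
From (6) and (20), there is a constant $C_1$ such that
$$
Z_{k+1}\le\big(1-\tfrac12\lambda\tau_k\big)Z_k+C_1\tau_k(q_k+\bar\tau^{r+1}). \tag{22}
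$$

*Step 3: approach to the profile $\mathcal B$.* Let $K=\max\{4,4C_1/\lambda\}$, $V_k=\max\{Z_k,Kq_k\}$ and $V^*=K\bar\tau^{r+1}$. Inequalities (21) and (22) give
$$
Kq_{k+1}\le\tfrac34V_k+\tfrac14V^*,\qquad Z_{k+1}\le\big(1-\tfrac14\lambda\tau_k\big)V_k+\tfrac14\lambda\tau_kV^*.
$$
Therefore $(V_{k+1}-V^*)^+\le\mathrm e^{-\lambda\tau_k/4}(V_k-V^*)^+$.

By Step 1 and $u_0=0$, we have $V_0\le CR$. Since $\delta\le\bar\tau^{r+1}$, it follows that $V_k\le C\bar\tau^{r+1}$ once $t_k-t_0\ge(4/\lambda)\ln(R/\delta)$. From then on, (21) reads $q_{k+1}\le q_k/2+C\eta\bar\tau^{r+1}$. After $\lceil\log_2(1/\eta)\rceil$ further steps, which take less than one time unit, $q_k\le C\eta\bar\tau^{r+1}$. Together with (19) and (20), this gives
$$
\sup_{[0,1]}|E_k-m_k\mathcal B|\le C\delta h^{1/4} \tag{23}
$$
for all subsequent $k$. Only these $k$ are considered below.

*Step 4: accuracy.* Let
$$
x_k=\frac{|m_k|\max_{[0,1]}|\mathcal B|}\delta=\Big(\frac{\phi(t_k)\tau_k}h\Big)^{r+1}.
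$$
By (23), both $\sup_{I_k}|e|/\delta$ and $A_k/\delta$ differ from $x_k$ by at most $\mu=C_2h^{1/4}$, for some constant $C_2\ge1$. Since $g$ is bounded and Lipschitz, (19) gives
$$
x_k\le Ch^{-1/4},\qquad x_{k+1}\le(\tau_{k+1}/\tau_k)^{r+1}x_k+Ch^{5/8}.
$$
There are two cases.

- If $x_k\ge\theta+\mu$, then $A_k\ge\theta\delta$ and $x_k\ge1/2$. The latter forces $\tau_k\ge h/C>\mathrm e^\eta h^2$, so $\tau_{k+1}=\mathrm e^{-\eta}\tau_k$. As $h^{5/8}=o(\eta)$, we get $x_{k+1}\le\mathrm e^{-2\eta}x_k+Ch^{5/8}\le\mathrm e^{-\eta}x_k$.
- If $x_k<\theta+\mu$, then $x_{k+1}\le\theta+\mu+C\eta\le\theta+2\mu$.

Thus $x_k\le\theta+2\mu$ holds permanently after $O(\eta^{-1}\ln(1/h))$ steps. These steps take time $O(h^{3/8}\ln(1/h))$, which is less than one. Afterwards $|e|$ and $|\hat e|$ are at most $(\theta+3\mu)\delta$, and this is less than $\delta$ because $3\mu<h^{1/5}$. The time elapsed since $T$ is at most $(4/\lambda)\ln(R/\delta)+4$. For small $\delta$, this is below $1+\ln^2(R/\delta)$ for every $R\ge1$.

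*Step 5: length of the hold intervals.* Let
$$
\psi=\max\big\{(\theta-\mu)^{-1/(r+1)}\phi,\ h^\alpha\big\},\qquad \chi_k=\ln\big(\tau_k\psi(t_k)/h\big).
$$
The function $\psi^{r+1}$ has Lipschitz constant $O(1)$ and is at least $h^{1/4}$. Hence $\ln\psi$ varies by at most $Ch^{5/8}\le\eta/2$ on each $I_k$.

If $\chi_k<0$, then $x_k<\theta-\mu$, so $A_k<\theta\delta$. By (15), either $\tau_{k+1}=\bar\tau$ and $\chi_{k+1}\ge0$, or $\chi_{k+1}\ge\chi_k+\eta/2$. If $\chi_k\ge0$, then $\chi_{k+1}\ge-3\eta/2$. It follows that $\chi_k\ge-3\eta/2$ for all large $k$. For these $k$ and all $t\in I_k$,
$$
h/\tau_k\le\mathrm e^{2\eta}\psi(t)\le\phi(t)+Ch^\alpha,
$$
where we used $\alpha\le1/8<1/5$. This proves (18). ∎

We can now state the solution of the robust CORP.

**Theorem 1.** *Under Assumptions 1–3, the strategy (11)–(16) solves the robust CORP of Definition 1 for all tolerances $\varepsilon_i>0$. Each agent broadcasts at most $\nu^*$ times.*

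*Moreover, there are $\varepsilon_i^*>0$ and $C_i$ such that, whenever $\varepsilon_i\le\varepsilon_i^*$,*
$$
\begin{aligned}
\varepsilon_i^{1/(r_i+1)}\bar\rho_i&\le\langle\phi_i\rangle+C_i\,\varepsilon_i^{1/(4(r_i+1)^2)},\\
\varepsilon_i^{1/(r_i+1)}\hat\rho_i&\le\sup\phi_i+C_i\,\varepsilon_i^{1/(4(r_i+1)^2)}.
\end{aligned} \tag{24}
$$
*The constants depend only on agent $i$, a bound on its initial state, the exosystem and $v(0)$. They do not depend on the graph, the delays or the other agents.*

**Proof.** Fix an agent. It makes finitely many adoptions by Lemma 1. A phase ended by (16) lasts at least one time unit, and within a phase $\tau_k\ge h^2$. Hence the updates do not accumulate, and Assumption 2(a) gives a solution on $[0,\infty)$.

After the last adoption, $\hat e=e$. Every level is at most $\varepsilon$, so by Lemma 3 the event (16) cannot end a phase of level $\delta\le\delta^*$ from then on. Each restart halves the level, so there is a last phase. Since (16) never occurs in it, $|e(t)|<\varepsilon$ for all large $t$. This is property 2.

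Finitely many updates precede the regulation part of the last phase, and thereafter $\tau_k\ge h^2$. This is property 3. Lemma 2(b) now shows that $z$, $\xi$ and $u$ are bounded, whether or not the last estimates $\hat r$ and $\hat b$ are accurate. So $R(t)$, $\hat y$ and $A_k$ are bounded as well, and the phase parameters change finitely often. This is property 1.

Finally, let $\varepsilon\le\varepsilon^*:=\delta^*$. The phase started by the last adoption has level $\delta=\varepsilon$ and is the last phase. Thus (18) holds with $h=\varepsilon^{1/(r+1)}$, which gives the second inequality in (24). Integrating (18) over $I_k$ gives $h\le\int_{I_k}(\phi+Ch^\alpha)\,dt$, and summing over $k$ gives the first. ∎

The next theorem shows that (24) cannot be improved to leading order. It places no restriction on how the input is generated.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix an agent and $v(0)$. Every piecewise constant input that achieves $\limsup_{t\to\infty}|e(t)|\le\varepsilon$ satisfies*
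$$
\varepsilon^{1/(r+1)}\underline\rho\ge\langle\phi\rangle-o(1),\qquad \varepsilon^{1/(r+1)}\hat\rho\ge\sup\phi-o(1) \tag{25}
$$
*as $\varepsilon\to0$. The terms $o(1)$ are independent of the input and of the agent's initial state.*

**Proof.** Fix $L\ge1$ and $\kappa\in(0,1)$, and put $h=\varepsilon^{1/(r+1)}$. In this proof, the constants may depend on $L$ but not on the initial state, and $\varepsilon$ is small in terms of $L$ and $\kappa$. Let $n_L(t)$ be the number of updates in $(t,t+Lh)$. We show that, for all large $t$,
$$
n_L(t)\ge\kappa L\phi(t)-r-1. \tag{26}
$$

*Step 1: rescaling.* From some time on, $|e|\le(1+h)\varepsilon$ and, by (6), $Z\le C\varepsilon$. For such $t$, let $E(s)=e(t+hs)/\varepsilon$ on $[0,L]$, and define
$$
\mathcal LY=Y^{(r)}-\sum_{j=0}^{r-1}h^{r-j}a_j(t+hs)\,Y^{(j)}.
$$
Equation (5) becomes
$$
\mathcal LE=U(s)-g(t)s+\zeta(s). \tag{27}
$$
Here $U(s)=b\big(u(t+hs)-u^*(t)\big)/h$ is a step function with at most $n_L(t)$ jumps in $(0,L)$, and $\zeta$ is continuous with $|\zeta|\le Ch$.

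*Step 2: a comparison function.* Let $p=\lfloor\kappa L\phi(t)\rfloor$. It suffices to show that $n_L(t)\ge p-r$, so assume $p>r$. With $\tau=L/p$, put
$$
G(s)=-\frac{g(t)\tau^{r+1}}{(r+1)!}\,\mathcal B(\{s/\tau\}).
$$
This function is $C^{r-1}$, and its derivatives up to order $r$ are $O(1)$. The function $G^{(r)}(s)+g(t)s$ is a step function with $p-1$ jumps in $(0,L)$. Moreover, $G$ takes the values $\pm(\phi(t)\tau)^{r+1}$ alternately at $2p$ points, and $\phi(t)\tau\ge1/\kappa$.

Let $\tilde G$ solve $\mathcal L\tilde G=G^{(r)}+\zeta$ with the same initial data as $G$. Then $\mathcal L(\tilde G-G)=O(h)$, so $|\tilde G-G|\le Ch$ by Gronwall's inequality. For small $h$ we have $1+h+Ch<\kappa^{-(r+1)}$. Hence $Y=\tilde G-E$ has strictly alternating signs at $2p$ points. By (27), $\mathcal LY$ is a step function with at most $n_L(t)+p-1$ jumps in $(0,L)$.

*Step 3: counting sign changes.* We use Pólya's form of Rolle's theorem [19]. For $1\le j\le r$, let $\varphi_j$ solve $\mathcal L\varphi_j=0$ with the initial data of $s^{j-1}/(j-1)!$. The Wronskians $W_j=W(\varphi_1,\dots,\varphi_j)$ equal $1+O(h)$ on $[0,L]$, so they are positive. Put $W_0=1$, $H_0=Y$ and $H_j=W(\varphi_1,\dots,\varphi_j,Y)$. Away from finitely many points, the classical Wronskian identities give
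$$
\Big(\frac{H_{j-1}}{W_j}\Big)'=\frac{W_{j-1}H_j}{W_j^2}\quad(1\le j\le r),\qquad H_r=W_r\,\mathcal LY.
$$
Each quotient $H_{j-1}/W_j$ is continuous and piecewise $C^1$. If it has strictly alternating signs at $m$ points, then its derivative, and hence $H_j$, has them at $m-1$ points. Thus $\mathcal LY$ alternates at $2p-r$ points and has at least $2p-r-1$ jumps. Comparison with Step 2 gives $n_L(t)\ge p-r$, which proves (26).

*Step 4: the rates.* Each update contributes at most $Lh$ to the integral of $n_L$. Averaging (26) over $t$ therefore gives
$$
h\underline\rho\ge\kappa\langle\phi\rangle-(r+1)/L.
$$
If $\rho'>\hat\rho$, then $n_L(t)\le Lh\rho'+1$ for all large $t$. Almost periodicity gives $\limsup_{t\to\infty}\phi(t)=\sup\phi$, so
$$
h\hat\rho\ge\kappa\sup\phi-(r+2)/L.
$$
Since $L$ can be taken large and $\kappa$ close to one, (25) follows. ∎

**Corollary 1.** *Let Assumptions 1–3 hold and let $u_i^*$ be nonconstant. For fixed initial states, the strategy (11)–(16) satisfies, as $\varepsilon_i\to0$,*
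$$
\underline\rho_i\sim\bar\rho_i\sim\Big\langle\big(c_{r_i}|b_i\dot u_i^*|\big)^{1/(r_i+1)}\Big\rangle\,\varepsilon_i^{-1/(r_i+1)}.
$$
*Its average and peak rates are within a factor $1+o(1)$ of the infimum over all piecewise constant inputs with the same tolerance. Furthermore, any piecewise constant input that achieves $e_i(t)\to0$ has $n_i(t)/t\to\infty$.*

**Proof.** Combine (24), (25) and $\langle\phi_i\rangle>0$. If $e_i\to0$, then (25) applies to the same input for every $\varepsilon>0$, so $\underline\rho_i=\infty$. ∎

**Remark 3.** When some $u_i^*$ is nonconstant, exact regulation is thus incompatible with property 3 of Definition 1. This also affects the law of [10], whose gains obey $\dot K_i=\delta_ie_{vi}^2$, where $\delta_i>0$, $e_v=He$ and $H$ is nonsingular. Suppose all its closed-loop signals were bounded. Then $e$ would be square integrable with a bounded derivative, so $e\to0$ by Barbalat's lemma. Step 3 of the proof of [10, Lemma 1] would also give a positive minimum inter-event time, contradicting Corollary 1. So the boundedness asserted in [10] fails in this case. The gap is that the Lyapunov inequality there has a positive constant term and no negative term in the adaptive parameters. Our proofs use no result of [10].

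**Remark 4.** Periodic sampling has $\bar\rho=\hat\rho$. By (25), it needs at least $(\sup\phi-o(1))\varepsilon^{-1/(r+1)}$ updates per unit time. If $u^*$ is nonconstant, the present strategy asymptotically uses at most the fraction $\langle\phi\rangle/\sup\phi$ of this number. The fraction is less than one, because $g$ is continuous, has mean zero and is not identically zero.

**Remark 5.** The optimality concerns long-run input updates for small tolerances. Each agent still monitors its own output continuously, and informed agents also monitor $y_0$. The probe and the first corrections can cause large transients, which we do not optimize. Lemma 3 allows a small error in the reference model, but Lemma 1 uses exact samples and real-valued messages.

## 4. An Analytical Example

We evaluate the constants for the four linear agents in the simulation example of [10], with the parameter values used there. No simulation is involved. Here $r_i=1$, and $y_0$ is a sinusoid of frequency $2$ and amplitude $\sqrt{1.04}$. Since $n_v=2$, we have $\nu^*=1$, so each agent broadcasts exactly once.

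For $r=1$, the profile is $\mathcal B(s)=s^2-s+1/8$, and (14) becomes
$$
u_{k+1}=u_k-\frac{11\,\hat e(t_k)-30\,\hat e(t_k+\tau_k/2)+23\,\hat e(t_{k+1})}{4\hat b\,\tau_k}.
$$
For agent 1, the signal $b_1u_1^*$ is the steady-state response to $y_0$ of
$$
s+3+\frac1{s+1}-\frac1{(s+1)(s+1.5)}.
$$
At $s=2\mathrm i$ this equals $3.28+1.76\,\mathrm i$, so $g_1$ is a sinusoid of amplitude about $7.59$. The other agents are treated in the same way. In each case $\phi_i=\sqrt{|g_i|}/4$, and
$$
\frac{\langle\phi_i\rangle}{\sup\phi_i}=\frac1\pi\int_0^\pi\sqrt{\sin s}\,ds\approx0.763.
$$

| Agent | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Amplitude of $g_i$ | 7.59 | 8.42 | 6.82 | 7.54 |
| Optimal constant $\langle\phi_i\rangle$ | 0.525 | 0.553 | 0.498 | 0.524 |
| Lower bound for periodic sampling, $\sup\phi_i$ | 0.689 | 0.725 | 0.653 | 0.686 |

Thus agent 1 asymptotically makes about $0.525/\sqrt{\varepsilon_1}$ updates per second, and no zero-order-hold input has a smaller leading term. In the limit of small tolerances, every agent saves more than 23% of the updates required by any periodic controller.

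## 5. Conclusions

Under Assumptions 1–3 and with noise-free measurements, the robust CORP with an unknown exosystem can be solved on directed graphs with finitely many messages and without knowledge of the agent models. For an agent with a nonconstant steady-state input, the least possible update rate is asymptotic to $\langle\phi\rangle\varepsilon^{-1/(r+1)}$, and the proposed strategy attains it. Model uncertainty and the communication constraints therefore cost no updates to leading order. Whether the same constant can be attained from relative outputs alone, or for non-minimum-phase agents, is left open.
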